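# On Random Initialization in Mode-seeking f-divergence Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mode-seeking f-divergences have poor local optima when a mixture is fitted to a well-separated mixture, whereas randomly initialized minimization of the 1-Wasserstein distance finds every mode. We ask whether a randomly initialized f-divergence minimization ever reaches those poor optima. For components with polynomial tails, we give a sharp criterion in terms of two exponents of f and the tail index. When the criterion holds, gradient flow recovers all n modes with exactly n components, with probability tending to one as the separation grows. This is true for every arrangement of the modes in dimension at least two. The criterion is met by a range of mode-seeking divergences and by the KL-divergence. When it is violated, the flow collapses with probability bounded away from zero. For α-divergences and a tail index above twice the dimension, the transition occurs exactly at the squared Hellinger distance. For the Jensen-Shannon divergence and evenly spread modes, the success probability is exponentially small in n.

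## 1 INTRODUCTION

A generative adversarial network (GAN) with an optimal discriminator minimizes a divergence between the data and the model. The original GAN (Goodfellow et al., 2014) uses the Jensen-Shannon (JS) divergence, f-GANs (Nowozin et al., 2016) use other f-divergences, and the Wasserstein GAN (Arjovsky et al., 2017) uses the 1-Wasserstein distance. This choice is often blamed for mode collapse.

Li, Zhang and Farnia (2024) examined this explanation by fitting the n centers of a location mixture to n well-separated modes. They proved that gradient descent on the Wasserstein distance succeeds with high probability when the centers start uniformly at random in a ball. They also proved that a mode-seeking f-divergence admits no descending path to the optimum when the centers start on a proper subset of the modes.

These two theorems use different initializations, so they leave a question open. *Does a mode-seeking divergence still fail when it is given the random start that the Wasserstein distance was given?*

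For compactly supported components the answer is trivially yes, since the gradient vanishes at a typical start. We therefore consider components with polynomial tails. This class contains every Student density, and every isotropic Gaussian with an arbitrarily small Student contamination.

In this class, the outcome depends on whether an occupied mode continues to attract distant centers. For some mode-seeking divergences, the first center to arrive switches off the attraction of its mode, and the other centers go elsewhere. The poor optima exist, but the probability of reaching them tends to zero. Our contributions are:

- A convergence guarantee from random initialization, for any number and arrangement of modes and without extra components.
- A converse showing that the condition of this guarantee is necessary, apart from one critical tail index that we do not treat.
- The exact limiting success probability for divergences on the reverse-KL side of the transition.
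- An exponentially small bound on the success probability for the JS-divergence.

## 2 RELATED WORK

**Convergence from Random Initialization.** The closest work is Li, Zhang and Farnia (2024), whose model and initialization we adopt. For the Gaussian likelihood, global convergence is known for two balanced components (Xu et al., 2016). For three or more, Jin et al. (2016) constructed well-separated mixtures on which EM, initialized at data points, fails with high probability. Later guarantees optimize the weights as well. Zhou et al. (2025) use order n log n components, and a recent preprint (arXiv:2612.34252) treats univariate Gaussian mixtures without extra components. We know of no earlier guarantee for an f-divergence that covers arbitrary arrangements of n modes with exactly n fixed-weight components.

**Mode-seeking Divergence Measures.** Minka (2005) described how the behavior of α-divergence minimizers changes with α. Li and Farnia (2023) gave conditions on f under which the best unimodal fit selects a mode. Those results concern minimizers, while ours concern basins of attraction. Soletskyi et al. (2024) studied collapse of the reverse-KL flow for two Gaussians. For the reverse Fisher divergence, Tyurin (2026) showed that widely initialized Gaussian components each approach their nearest mode. A comparable independent motion appears in Theorem 2(ii).

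**Particle Dynamics.** Panigrahy et al. (2017) viewed gradient descent as the motion of charges and used Earnshaw's theorem to exclude stable equilibria. We combine this trace argument with a dimension count. One of our limiting flows resembles k-harmonic means (Zhang et al., 1999), which also discounts points that already have a nearby center. Our exclusion of simultaneous arrivals is in the spirit of the volume argument of Saari (1971) for gravitational collisions.

## 3 PRELIMINARIES

### 3.1 The Mixture Model

Fix $m,n\ge2$ and distinct *modes* $\mu_1,\dots,\mu_n$ in the open ball $B_R\subset\mathbb R^m$, with minimum distance $\delta$. Write $p_r(x)=r^{-m}p(x/r)$. The data and model densities are

$$P(x)=\frac1n\sum_{i}p_r(x-\mu_i),\qquad Q_\nu(x)=\frac1n\sum_jp_r(x-\nu_j).$$

We call the $\nu_j$ *centers*. Large separation corresponds to $r\to0$.

The density $p$ is positive, smooth and radial, with $\langle x,\nabla p(x)\rangle<0$ for $x\ne0$. Each of its partial derivatives, of any order, is $O(p)$. For some *tail index* $s>m$ and some $c_p>0$,

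$$p(x)\sim c_p|x|^{-s},\qquad|\nabla p(x)|\sim sc_p|x|^{-s-1}\qquad(|x|\to\infty).\tag{1}$$

### 3.2 f-divergences and Their Exponents

Let $d_f(P,Q)=\int Qf(P/Q)$, where $f$ is smooth on $(0,\infty)$, $f(1)=0$ and $f''>0$. We assume

$$f''(t)\sim c_0t^{-1-a}\quad(t\to0),\qquad f''(t)\sim c_\infty t^{b-2}\quad(t\to\infty),\tag{2}$$

with $c_0,c_\infty>0$, $0\le a<1$ and $0\le b\le1$. The exponent $a$ measures the penalty on spurious mass, and $b$ measures the penalty on missing mass. Exchanging $P$ and $Q$ exchanges $a$ and $b$. **Throughout, we exclude the critical tail index by assuming $\max\{a,b\}\ne m/s$.**

Li and Farnia (2023) call $d_f$ strongly mode-seeking under two conditions: $\lim_{t\to\infty}f(t)/t<\infty$, and $f$ is strongly convex on $(0,t_0]$ for some $t_0>1$. Under (2), these hold exactly when $b<1$.

### 3.3 Randomly Initialized Gradient Flow

The centers start i.i.d. uniform in $B_R$ and follow

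$$\dot\nu_j=F_j:=-n\nabla_{\nu_j}d_f(P,Q_\nu).\tag{3}$$

The flow *succeeds* if it converges to a permutation of the modes. Let $\pi(r)$ be the probability of success. The flow *collapses* if, from some time on, a fixed mode always has at least two centers within distance $\delta/3$. At each such time, some other mode has none.

## 4 THEORETICAL RESULTS ON RECOVERING ALL MODES

The outcome is governed by the criterion

$$b>\max\{a,\;m/s\}.\tag{4}$$

**Theorem 1.** *Assume (4). For almost every initial point, the flow succeeds for all sufficiently small $r$. In particular, $\lim_{r\to0}\pi(r)=1$. For each such initial point and $r$, gradient descent with a sufficiently small constant step size also succeeds.*

*Proof.* See Appendix A.3. □

Three effects compete to move an isolated center:

- Its tail supplies mass to the empty modes, giving a force of order $r^{s(1-b)}$.
- Its core lies in the tails of the modes, giving a force of order $r^{s(1-a)}$.
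- The tails overlap in between, giving a force of order $r^{s-m}$.

Only the first force disappears when a mode becomes occupied. Condition (4) says that it dominates the other two.

When $b<1$, the negative theorem of Li, Zhang and Farnia (2024) applies to the same loss. Each of the $n^n-n!$ non-bijective placements of centers on modes is then cut off from the optimum, and the random start avoids all of them.

## 5 THEORETICAL RESULTS ON MODE COLLAPSE

**Theorem 2.** *Assume that (4) fails.*

*(i) There is a nonempty open set of initial points in $B_R^n$, from each of which the flow collapses for all sufficiently small $r$. Hence $\limsup_{r\to0}\pi(r)<1$.*

*(ii) Suppose that $a>\max\{b,m/s\}$. Let $q_i$ be the fraction of $B_R$ that the gradient ascent flow of $U(x)=\sum_l|x-\mu_l|^{-s}$ carries to $\mu_i$. Then*

$$\lim_{r\to0}\pi(r)=n!\prod_iq_i\le\frac{n!}{n^n}.$$

*Proof.* See Appendix A.4. □

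A symmetric divergence has $a=b$, so it never satisfies (4). For the JS-divergence, where $f''(t)=1/(t(t+1))$ and $a=b=0$, failure is typical.

**Theorem 3.** *Let $d_f$ be the JS-divergence. Suppose that the balls $B(\mu_i,\delta/2)$ lie in $B_R$ and fill at least a fraction $\theta$ of its volume. Then $\limsup_{r\to0}\pi(r)\le2e^{-cn}$, where $c>0$ depends only on $p$ and $\theta$.*

*Proof.* See Appendix A.5. □

The α-divergence is defined by $f''(t)=t^{\alpha-2}$. It is strongly mode-seeking for all $0<\alpha<1$. The value $\alpha=1/2$ gives a multiple of the squared Hellinger distance, and $\alpha=1$ gives the KL-divergence.

**Corollary 4.** *Let $s>2m$ and $0<\alpha\le1$. For the α-divergence, $\pi(r)\to1$ if and only if $\alpha>1/2$. For $\alpha<1/2$, the limit is at most $n!/n^n$. For the KL-divergence, $\pi(r)\to1$ for every $s>m$.*

*Proof.* Apply Theorems 1 and 2 with $a=1-\alpha$ and $b=\alpha$. □

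## 6 CONCLUSION

Mode-seeking divergences create collapsed optima, but whether random initialization reaches them is decided by the separate condition (4). With polynomial tails, the JS-divergence fails from a random start, while mode-seeking α-divergences beyond Hellinger can succeed.

Our results concern the population loss as $r\to0$ with the modes fixed, and we give no rate in $r$. We do not treat purely Gaussian tails, the reverse KL-divergence ($a=1$), or the critical tail index.

## A Proofs

Put

$$\gamma=\max\{a,b,m/s\},\qquad\kappa=s(1-\gamma),\qquad[x]=r+|x|,\qquad w=P/Q_\nu.$$

If $\gamma=m/s$, our standing assumption gives $a,b<m/s$. Constants $c,C>0$ never depend on $r$. *Slow time* $\tau$ is time multiplied by $r^\kappa$.

### A.1 Estimates for the Gradient

Let $h(t)=\int_0^tuf''(u)\,du=tf'(t)-f(t)+f(0)$. This function is strictly increasing, with $h(0)=0$ and $h'(t)\sim c_0t^{-a}$ at zero. At infinity, $h(t)\sim c_\infty t^b/b$ if $b>0$, and $h$ grows logarithmically if $b=0$.

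Since $\log p$ is Lipschitz, $w$ is bounded above and below, locally uniformly in $\nu$. The loss is therefore smooth, and differentiation gives

$$F_j=-\int h(w(\nu_j+x))\,\nabla p_r(x)\,dx.\tag{5}$$

Dilating $\mu,\nu,r$ by a common factor divides $F_j$ by that factor.

Set $\beta=\gamma$ if $\gamma>m/s$, and otherwise choose $\beta\in(b,m/s)$. Then $h(t)\le C(1+t^\beta)$. By (1), $p_r(x)\asymp r^{s-m}[x]^{-s}$ and $|\nabla p_r(x)|\le Cr^{s-m}[x]^{-s-1}$. Taking $\nu_j=0$ and using $w(x)\le\sum_ip_r(x-\mu_i)/p_r(x)$, we obtain

$$h(w)|\nabla p_r|\le Cr^{s-m}\Big([x]^{-s-1}+\sum_i[x]^{s\beta-s-1}[x-\mu_i]^{-s\beta}\Big).\tag{6}$$

For $r\le1$ and $L\ge1/2$, it follows that

$$\int_{|x|\ge L}h(w)|\nabla p_r|\le Cr^\kappa L^{-\kappa-1},\tag{7}$$

uniformly over all positions of the modes and centers. When $s\beta>m$, this uses $\int[x-\mu_i]^{-s\beta}dx=Cr^{m-s\beta}$. When $s\beta<m$, each dyadic shell $|x|\asymp\ell$ contributes at most $Cr^{s-m}\ell^{m-s-1}$. Taking $r=1$ and rescaling also shows that $|F_j|\le C/r$, so the flow exists for all time.

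We now define the limiting velocity. Let $U(x)=\sum_i|x-\mu_i|^{-s}$ and $S_i=\sum_l|\nu_l-\mu_i|^{-s}$. If $\gamma>m/s$, set

$$V_j=A\,U(\nu_j)^{-a}\nabla U(\nu_j)+B\sum_iS_i^{-b}\,\nabla_{\nu_j}|\nu_j-\mu_i|^{-s},\tag{8}$$

where terms with $S_i=\infty$ are zero. Here $A=c_0c_p^{1-a}a^{-1}\int p^a$ if $a=\gamma$, and $A=0$ otherwise. Likewise $B=c_\infty c_p^{1-b}b^{-1}\int p^b$ if $b=\gamma$, and $B=0$ otherwise.

If $\gamma=m/s$, let $w_0(x)=U(x)/\sum_l|x-\nu_l|^{-s}$ and set

$$V_j=\frac{sc_p}2\int\big(h(w_0(\nu_j+x))-h(w_0(\nu_j-x))\big)\frac{x}{|x|^{s+2}}\,dx.\tag{9}$$

In both cases $V_j$ is homogeneous of degree $-\kappa-1$.

**Lemma 5.** *Let $r\to0$ along configurations in which every mode and center converges in $\mathbb R^m\cup\{\infty\}$. Suppose that the finite limits of the modes are distinct and that there is at least one. Suppose also that $\nu_j$ has a finite limit different from all the other limits. Then $r^{-\kappa}F_j\to V_j$, evaluated at the limit configuration with the points at infinity deleted.*

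In particular, the convergence is uniform on compact sets of such configurations.

*Proof.* Translate and dilate so that $\nu_j=0$ and all other points have norm at least one.

On $|x|\le1/2$ we have $w\le C[x]^s$. We also have $|\log w(x)-\log w(-x)|\le C|x|$, because $p_r$ is even and every other component has bounded logarithmic gradient there. Hence

$$|h(w(x))-h(w(-x))|\,|\nabla p_r(x)|\le Cr^{s-m}[x]^{-sa}\qquad(|x|\le1/2).\tag{10}$$

Suppose first that $\gamma=m/s$. After symmetrization under $x\mapsto-x$ and division by $r^\kappa$, the integrand of (5) converges almost everywhere to that of (9). Bounds (6) and (10) give uniform integrability on bounded sets, and (7) controls the tails. This proves the claim.

Now suppose that $\gamma>m/s$.

*The region $|x|\le1/2$.* If $a<\gamma$, its contribution is $o(r^\kappa)$ by (10). If $a=\gamma$, substitute $x=ry$. By (1),

$$w(\pm ry)=r^s\,\frac{c_pU(0)+o(1)}{p(y)},\qquad w(ry)-w(-ry)=2r^{s+1}\,\frac{c_p\langle\nabla U(0),y\rangle+o(1)}{p(y)}.$$

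Bound (10) gives the integrable majorant $C(1+|y|)^{-sa}$. By the mean value theorem for $h$, the contribution divided by $r^\kappa$ tends to

$$-c_0c_p^{1-a}U(0)^{-a}\int\langle\nabla U(0),y\rangle\,p^{a-1}\nabla p\,dy.$$

Integration by parts turns this into the first term of (8).

*The region $|x|>1/2$.* By (6), the part outside the balls $B(\mu_i,Kr)$ contributes at most $r^\kappa(CK^{m-s\gamma}+o(1))$. By (7), the balls around modes tending to infinity contribute $o(r^\kappa)$. In each remaining ball, put $x=\mu_i+ry$. Then

$$r^sw(x)\to\frac{p(y)}{c_pS_i},\qquad-r^{m-s}\nabla p_r(x)\to c_p\nabla_{\nu_j}|\nu_j-\mu_i|^{-s}.$$

Thus $r^{s\gamma}h(w(x))$ converges boundedly to $(c_\infty/b)(p(y)/(c_pS_i))^b$ if $b=\gamma$, and to zero otherwise. Integrating and letting $K\to\infty$ gives the second term of (8). □

**Lemma 6.** *Let $r=1$ and $\mu_i=0$, and let the other modes tend to infinity. Suppose that $\nu_l\to z_l$ for $l\in J$ and $\nu_l\to\infty$ otherwise. Then, for $j\in J$,*

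$$F_j\to G_j(z):=-\int h\Big(\frac{p(x)}{\sum_{l\in J}p(x-z_l)}\Big)\nabla p(x-z_j)\,dx.$$

*Proof.* Use bounded convergence on balls and (7) outside them. □

**Lemma 7.** *Write $\rho=|\nu_j-\mu_i|$.*

*(i) For each $\xi>0$ there are $c_\xi,L_\xi>0$ with the following property. If $\rho\ge\xi r$, and all other modes and centers are at distance at least $L_\xi\rho$ from $\mu_i$, then $\dot\rho\le-c_\xi r^\kappa\rho^{-\kappa-1}$.*

*(ii) If (4) fails, there are $c,L>0$ with the following property. If $\rho\ge Lr$, one other center is within $r$ of $\mu_i$, and all remaining modes and centers are at distance at least $L\rho$ from $\mu_i$, then $\dot\rho\le-cr^\kappa\rho^{-\kappa-1}$.*

*Proof.* Suppose not. Take counterexamples with $L\to\infty$ and $c\to0$, and pass to a subsequence.

If $\rho/r$ stays bounded, we are in case (i). Scale to $r=1$ and $\mu_i=0$, with $\nu_j\to z\ne0$. By Lemma 6,

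$$F_j\to-\int h\big(p(y+z)/p(y)\big)\nabla p(y)\,dy.$$

When $\langle y,z\rangle>0$, we have $p(y+z)<p(-y+z)$. Pairing $y$ with $-y$ shows that the limit has negative inner product with $z$, a contradiction.

If $\rho/r\to\infty$, scale and rotate so that $\nu_j=0$ and $\mu_i=e$, a fixed unit vector. Apply Lemma 5.

- When $\gamma>m/s$, the limit is $s(A+B)e$ in case (i) and $sAe$ in case (ii). Failure of (4) forces $a=\gamma$, so $A>0$ in case (ii).
- When $\gamma=m/s$, we have $1/w_0(x)=|x-e|^s/|x|^s+\iota$ with $\iota\in\{0,1\}$. Thus $w_0(x)>w_0(-x)$ whenever $\langle x,e\rangle>0$.

In every case $\langle V_j,e\rangle>0$, again a contradiction. □

**Lemma 8.** *There is $\xi>0$ such that, for small $r$, the flow succeeds once every center is within $\xi r$ of a different mode. The same holds for gradient descent with a sufficiently small step.*

*Proof.* Scale to $r=1$ and relabel so that $z_j=\nu_j-\mu_j$ is small. Put $g(x)=\sum_j\langle z_j,\nabla p(x-\nu_j)\rangle$. Then $\int g=0$, $|g|\le C|z|Q_\nu$, and $w=1+g/(nQ_\nu)+O(|z|^2)$ uniformly in $x$. By (5),

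$$\sum_j\langle z_j,F_j\rangle=-h'(1)\int\frac{g^2}{nQ_\nu}+O(|z|^3).$$

Choose $j$ with the largest $|z_j|$. On $B(\nu_j,1)$, $Q_\nu$ is bounded, and the other terms of $g$ are $o(|z|)$ as the separation grows. The integral is therefore at least $c|z|^2$. For small $|z|$, we get $\langle z,F\rangle\le-c|z|^2$ and $|F|\le C|z|$, which prove both claims. □

### A.2 Trapping and Tracking

**Lemma 9.** *Assume that (4) fails. For every sufficiently small $\xi$ there is $L'\ge L_\xi$ such that the following holds for each $\eta>0$ and all small $r$. Suppose that at some time one center is within $\xi r$ of $\mu_i$, a second is at distance $L'r$, and all others are at distance at least $\eta$. Then the flow collapses.*

*Proof.* Scale to $r=1$ and $\mu_i=0$, so that the other modes recede to infinity. Let

$$\varphi(u)=\int_1^uh(1/v)\,dv,\qquad H(\nu)=\int p(x)\,\varphi\Big(\sum_l\frac{p(x-\nu_l)}{p(x)}\Big)dx.$$

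We regard $H$ as a function on the compact space $X=(\mathbb R^m\cup\{\infty\})^n$, deleting infinite centers from the sum. On each face with a fixed nonempty set $J$ of finite coordinates, $H$ is smooth and $\nabla_jH=G_j$.

*Step 1: Positive values of $H$ require two nearby centers.* The function $\varphi$ is strictly increasing, concave, and $o(u)$ at infinity. Its argument has $p$-mean at most $n$, so the positive part of $\varphi$ is uniformly integrable. The argument is bounded below when one center stays bounded. Hence $H$ is continuous at every point with a finite coordinate. By Fatou's lemma, it is negative near $(\infty,\dots,\infty)$.

With exactly one finite coordinate, Jensen's inequality gives $H\le0$. For $e>0$, the set $\{H\ge e\}$ is therefore compact, and each of its points has two finite coordinates. The second smallest of the $|\nu_l|$ is thus bounded on this set.

*Step 2: Almost every positive level is a barrier.* Suppose that configurations converge to $z\in X$, with finite coordinates $J\neq\emptyset$, as the other modes recede. Then

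$$\dot H=\sum_j\langle G_j,F_j\rangle\to\sum_{j\in J}|G_j(z)|^2.\tag{11}$$

For $j\in J$, this follows from Lemma 6, applied with and without the other modes. For $j\notin J$, $F_j$ is bounded, while

$$|G_j|\le\int h\big(p(y+\nu_j)/p(y)\big)|\nabla p(y)|\,dy\to0$$

by (7) and $h(0)=0$.

By Sard's theorem, almost every $e>0$ is a regular value of $H$ on every face. For such $e$, compactness and (11) give $\dot H>0$ on $\{H=e\}$ once the separation is large. The set $\{H>e\}$ is then forward invariant.

*Step 3: The flow reaches a positive level.* Call the two given centers $\nu_1,\nu_2$. Take $c,L$ from Lemma 7(ii), with $L\ge L_1$, and set $e_0=cL(2L)^{-\kappa-1}/3$. Choose $\xi\le1$ so small that $H>-e_0$ whenever $|\nu_1|\le\xi$. This is possible because $H(0,\infty,\dots,\infty)=0$ and adding centers increases $H$. Put $L'=\max\{L_\xi,2L\}$.

By Lemma 7, $\nu_1$ stays in the unit ball while $|\nu_2|$ decreases from $L'$ to $L$. This takes bounded time. The other centers have bounded speed, so they remain far away. During this passage, (11) and Lemma 6 give $\dot H\ge|F_2|^2-o(1)$ uniformly. Moreover,

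$$\int|F_2|^2dt\ge\int_L^{2L}c\rho^{-\kappa-1}d\rho\ge3e_0.$$

Thus $H>e_0$ at the end. Steps 1 and 2, with a regular value $e\in(0,e_0)$, show that the flow collapses. □

From now on, fix $\xi\le1$ small enough for Lemma 8 and, when (4) fails, for Lemma 9. A center is *parked* at a mode if it is within $\xi r$ of it. By Lemma 7(i), it stays parked while all other centers remain at distance at least $L_\xi r$ from that mode. A center is *$\eta$-isolated* if it is at distance at least $\eta$ from all modes and all other centers.

**Lemma 10.** *For each $\eta\in(0,\delta)$ there are $\rho_0\in(0,\eta/4)$ and $C$ such that the following holds for small $r$. Suppose that all centers lie in $B_{R+1}$ and that $\rho=|\nu_j-\mu_i|\in[\sqrt r,\rho_0]$. Suppose that every other center is $\eta$-isolated or parked, with no two parked at the same mode.*

*(i) If no center is parked at $\mu_i$, then $\nu_j$ becomes parked there. Until then, the parked centers stay parked and the isolated centers move by at most $C\rho^{\kappa+2}$.*

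*(ii) If a center is parked at $\mu_i$ and (4) fails, then the flow collapses.*

*Proof.* Follow the flow as long as each isolated center has moved less than $\eta/4$. Stop when $|\nu_j-\mu_i|$ reaches $\xi r$ in case (i), or $L'r$ in case (ii).

For small $\rho_0$, Lemma 7 keeps the parked centers parked. It also makes $|\nu_j-\mu_i|^{\kappa+2}$ decrease at rate at least $c$ in slow time, so the interval has slow length at most $\rho^{\kappa+2}/c$. The isolated centers remain $\eta/2$-isolated, so Lemma 5 bounds their speed in slow time. They therefore move by at most $C\rho^{\kappa+2}$, which is less than $\eta/4$ for small $\rho_0$.

Hence $\nu_j$ reaches the stated distance. In case (ii), Lemma 9 then applies. □

For the rest of this subsection, assume that $\gamma>m/s$ and that one of $A,B$ is zero. A *stage* assigns some centers to distinct modes and holds them exactly there. The remaining *free* centers $x_j$ follow $dx_j/d\tau=V_j$. Each $V_j$ is a nonnegative combination of the vectors $\mu_i-x_j$, so the free centers remain in $\overline{B_R}$.

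A stage is *regular* if there is $T<\infty$ with the following properties:

- On $[0,T)$, the free centers avoid the modes and one another.
- They converge as $\tau\to T$.
- At time $T$, exactly one is at a mode, and the others are still distinct.

If that mode was empty, assigning the arriving center to it defines the next stage.

**Lemma 11.** *Consider a regular stage. Suppose that, at some time in the flow (3), the assigned centers are parked and the free centers are within $o(1)$ of the initial positions of the stage as $r\to0$. If the mode reached is empty, the same holds at a later time for the next stage. If it is occupied and (4) fails, the flow collapses for small $r$.*

*Proof.* Fix $\epsilon>0$. By Lemma 5 and Grönwall's inequality, the free centers converge uniformly to the stage trajectory on $[0,T-\epsilon]$, and the assigned centers stay parked.

At time $T-\epsilon$, apply Lemma 10, with $\eta$ determined by the configuration at time $T$. In the occupied case this gives collapse. In the empty case, consider the first time at which the arriving center is parked. The displacement of the other free centers from time $T-\epsilon$ until then tends to zero with $\epsilon$. Let $r\to0$ and then $\epsilon\to0$. □

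### A.3 Proof of Theorem 1

We use two classical facts.

- A trajectory of an analytic gradient flow that stays in a compact subset of the domain converges to a critical point (Łojasiewicz, 1984).
- If the linearization at an equilibrium has a positive eigenvalue, then the points whose forward trajectories stay sufficiently near that equilibrium lie in a submanifold of positive codimension. This is the center-stable manifold theorem (Shub, 1987, Theorem III.7).

By a countable cover, the initial points that converge to equilibria of the latter kind form a null set.

**Lemma 12.** *Assume (4), and fix an assignment with $k\ge1$ free centers. For almost every initial position, the stage is regular and ends at an empty mode. Moreover, for any null set $N\subset\mathbb R^{m(k-1)}$, the other free centers end in $N$ only for a null set of initial positions.*

*Proof.* Here $A=0$, and we rescale time so that $B=1$. Occupied modes drop out of (8). With $i$ ranging over the $k$ empty modes, the flow on $\mathbb R^{mk}$ is

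$$x'=V(x)=\sum_iS_i^{-b}\nabla S_i,\qquad S_i=\sigma_i+\sum_{j=1}^k|x_j-\mu_i|^{-s},$$

where the constants $\sigma_i\ge0$ come from the assigned centers. This is an analytic gradient flow wherever no free center is at an empty mode.

*Step 1: Every equilibrium is unstable.* The linearization is the symmetric matrix

$$\sum_iS_i^{-b}\nabla^2S_i-b\sum_iS_i^{-b-1}\nabla S_i\nabla S_i^{\top}.$$

The first sum is block diagonal. Each of its $k$ blocks has positive trace, because $\Delta|x|^{-s}=s(s+2-m)|x|^{-s-2}>0$. It is therefore positive definite on a $k$-dimensional subspace.

At an equilibrium, the $k$ vectors $\nabla S_i$ are linearly dependent. Some nonzero vector in that subspace is thus orthogonal to all of them, and the full quadratic form is positive on this vector. By the two facts above, almost no trajectory stays away from the empty modes forever.

*Step 2: Arrival takes finite time.* Put $\rho_i=S_i^{-1/s}$ and $\rho=\min_i\rho_i$. In $\overline{B_R}$ we have $\rho_i\asymp\min_j|x_j-\mu_i|$ and $|\nabla S_i|\asymp\rho_i^{-s-1}$. Consequently,

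$$|V|\le C\rho^{-\kappa-1},\qquad D_i:=S_i^{-b-1}|\nabla S_i|^2\asymp\rho_i^{-\kappa-2}.$$

No center is closer than $\delta/2$ to two different modes. Thus $|\langle\nabla S_i,\nabla S_l\rangle|\le C(\rho_i^{-s-1}+\rho_l^{-s-1})$ for $l\ne i$. Multiplying by $S_i^{-1}S_l^{-b}=\rho_i^s\rho_l^{sb}$ gives

$$(\log S_i)'=D_i+O(\rho^{-\kappa-1}).\tag{12}$$

Apply this to an index attaining the minimum $\rho$. Once $\rho$ is small, $-C\le(\rho^{\kappa+2})'\le-c$ for almost every time. By Step 1, almost every trajectory therefore has a finite terminal time $T$, with

$$\rho\asymp u:=(T-\tau)^{1/(\kappa+2)}.$$

It follows that $\int_\tau^T\rho^{-\kappa-1}\le Cu$. Hence $x(T)$ exists, and $|x(\tau)-x(T)|\le Cu$.

*Step 3: A lower bound on the Jacobian.* Since $|\nabla S_i|^2\le s^2S_i\sum_j|x_j-\mu_i|^{-s-2}$,

$$\operatorname{div}V=\sum_i(S_i^{-b}\Delta S_i-bD_i)\ge\frac{\kappa+2-m}{s}\sum_iD_i.$$

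The error in (12) is integrable up to $T$. By Liouville's formula, the Jacobian determinant of the flow satisfies $\mathcal J(\tau)\ge c\prod_i\rho_i^{m-\kappa-2}$.

Suppose that $q$ free centers end at empty modes, and that they reach $\ell$ different modes, so $1\le\ell\le q$. For those modes $\rho_i\asymp u$, and for the others $\rho_i\asymp1$. Thus, for some integer $M$ depending on the trajectory,

$$M^{-1}\le T\le M,\qquad|x(\tau)-x(T)|\le Mu,\qquad\mathcal J(\tau)\ge M^{-1}u^{\ell(m-\kappa-2)}\tag{13}$$

throughout $[0,T)$.

*Step 4: Ties have measure zero.* Fix $M$, the $q$ arriving centers, and their destinations. There are countably many such choices. Let $O\subset\mathbb R^{m(k-q)}$ be open with finite measure, where $\mathbb R^0$ has measure one.

Let $\mathcal A$ be the set of initial points with these data whose other free centers end in $O$. Let $\mathcal A_\epsilon$ be the subset for which that endpoint is farther than $M\epsilon$ from the complement of $O$. Then $\mathcal A_\epsilon$ increases to $\mathcal A$ as $\epsilon\downarrow0$.

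For an initial point in $\mathcal A_\epsilon$, consider the times at which $\epsilon/2\le u\le\epsilon$. For small $\epsilon$, they form an interval in $[0,M]$ of length $c\epsilon^{\kappa+2}$. At these times, the trajectory lies in a fixed product of $O$ with $q$ balls of radius $M\epsilon$. This product has volume $C\epsilon^{mq}|O|$.

At each fixed time the flow map is injective. By (13), the initial points whose interval contains that time therefore have measure at most $C\epsilon^{\ell(\kappa+2-m)+mq}|O|$. Integrating over $[0,M]$ and dividing by the length of the interval gives

$$|\mathcal A_\epsilon|\le C\epsilon^{(\ell-1)(\kappa+2)+m(q-\ell)}|O|.$$

If $q\ge2$, the exponent is positive, so $|\mathcal A|=0$. If $q=1$, we obtain $|\mathcal A|\le C|O|$, with $C$ independent of $O$. Covering $N$ by open sets of arbitrarily small measure proves the assertion about $N$.

In particular, the other free centers almost surely avoid the modes and one another at time $T$. Before time $T$, meeting another free center or an occupied mode means hitting one of finitely many affine subspaces of codimension $m$. The initial points that do so form smooth images of manifolds of dimension $mk-m+1$. These are null because $m\ge2$. □

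By Lemma 12 and induction on the number of free centers, almost every initial point produces $n$ successive regular stages, each ending at an empty mode. Lemma 11 shows that, for small $r$, the flow (3) parks every center at a different mode. Lemma 8 gives success, and dominated convergence gives $\pi(r)\to1$.

For fixed $r$, gradient descent with a small step approximates the flow on bounded time intervals. It therefore also enters the region of Lemma 8. This proves Theorem 1. □

### A.4 Proof of Theorem 2

*(i)* For a small $\eta$, start $\nu_3,\dots,\nu_n$ in small open balls that are farther than $2\eta$ from the modes and from one another. Take $\rho_0$ from Lemma 10, reduced so that $B(\mu_1,\rho_0)\subset B_R$. Start the first two centers with

$$0<|\nu_1-\mu_1|<\epsilon,\qquad\rho_0/3<|\nu_2-\mu_1|<\rho_0/2.$$

For small $\epsilon$, apply Lemma 10(i) with $\rho_0/4$ in place of $\eta$. It parks $\nu_1$ while the other centers move by $O(\epsilon^{\kappa+2})$. Lemma 10(ii), applied to $\nu_2$, then gives collapse. Fatou's lemma gives the bound on $\pi(r)$.

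*(ii)* Here $B=0$. Every free center follows the same autonomous equation $x'=AU^{-a}\nabla U$, whichever modes are occupied. This is an analytic gradient flow, and each equilibrium has a positive eigenvalue because $\Delta U>0$. A trajectory that comes sufficiently close to a mode reaches it in finite time. By the two facts in A.3, almost every trajectory does so. Hence $\sum_iq_i=1$.

A level set of the arrival time meets each trajectory at most once. It is therefore null, by Fubini's theorem in local flow coordinates. The $n$ arrival times are thus almost surely distinct. Uniqueness for the differential equation prevents free centers from meeting earlier. So every stage is regular, up to and including the first repeated destination.

If the destinations are distinct, Lemmas 11 and 8 give success for small $r$. Otherwise, Lemma 11 gives collapse. The destinations are independent with law $(q_i)$, so $\pi(r)\to n!\prod_iq_i$. The arithmetic-geometric mean inequality completes the proof. □

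### A.5 Proof of Theorem 3

Scale to $\delta=1$. Here $h(t)=\log(1+t)$ and $\kappa=s-m$. All constants introduced in this subsection are independent of $n$.

*Step 1: Uniform speed bound.* Let $d(x)$ be the distance from $x$ to the nearest mode. Packing and $s>m$ give $U\le C(1+d^{-s})$. Also, $w(\nu_j+x)\le C[x]^sU(\nu_j+x)$ and $h(t)\le\min\{t,Ct^{1/(2s)}\}$. The integrand of (5), divided by $r^\kappa$, therefore has norm at most

$$C\min\big\{|x|^{-1}U(\nu_j+x),\;|x|^{-s-1/2}U(\nu_j+x)^{1/(2s)}\big\}.\tag{14}$$

Suppose that $d(\nu_j)\ge\eta$. Use the first bound for $|x|\le\eta/2$ and the second elsewhere, noting that $d^{-1/2}$ has bounded integral on unit balls. This bounds the slow speed of $\nu_j$ by a constant $M(\eta)$, wherever the other centers are.

Put $\tau_0=1/(10M(1/20))$. In slow time $\tau_0$, a center travels at most $1/10$ outside the balls $B(\mu_i,1/20)$. It can meet at most one of those balls, so its displacement is at most $1/5$.

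*Step 2: Uniform attraction.* For each $W$ there are $\rho_0(W),c>0$ with the following property. Suppose that $0<\rho=|\nu_j-\mu_i|\le\rho_0(W)$, that at most one center is at $\mu_i$, and that the remaining centers other than $\nu_j$ satisfy $\sum_l|\nu_l-\mu_i|^{-s}\le W$. Then

$$\langle V_j,(\mu_i-\nu_j)/\rho\rangle\ge c\rho^{-\kappa-1}.\tag{15}$$

To see this, rescale by $\rho$ and let $\rho\to0$. On compact sets, the remaining modes and centers add $O((1+W)\rho^s)$ to the numerator and denominator of $w_0$. The modes remain $1$-separated, so (14) gives uniform integrability and uniform tail control. Hence (9) converges, uniformly in $n$, to one of the two single-mode integrals shown to be attractive in Lemma 7.

For fixed $n$, Lemma 5 transfers (15), with half the constant, to $r^{-\kappa}F_j$ on compact ranges of positive $\rho$. Below a sufficiently small radius, Lemma 7 applies, and the remaining descent takes arbitrarily little slow time. Thus, for small $r$, descent from distance $\rho$ takes slow time at most $C\rho^{\kappa+2}$. The descent ends at $\xi r$ for an empty mode, and at $L'r$ for a mode with one parked center.

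*Step 3: A local event that forces collapse.* Suppose that exactly two centers start in $B(\mu_i,1/2)$, and that the others satisfy $\sum_l|\nu_l-\mu_i|^{-s}\le W$. By Step 1, this sum stays at most $2^sW$ until slow time $\tau_0$.

Choose $\rho_2<1/8$ so small that Step 2, with bound $2^sW$, gives descent from $4\rho_2$ in time less than $\tau_0/3$. Next choose $\rho_1<\rho_2$ so small that Step 2, with bound $2^sW+\rho_2^{-s}$, gives descent from $\rho_1$ in time less than both $\tau_0/3$ and $\rho_2/(2M(\rho_2))$.

Suppose that the two centers start at distances in $(0,\rho_1)$ and $(2\rho_2,3\rho_2)$ from $\mu_i$. The first becomes parked while the second is still at distance in $(\rho_2,4\rho_2)$. The second then descends to $L'r$. By Lemma 9, the flow collapses for all small $r$.

*Step 4: The event occurs at some mode.* Each ball $B(\mu_i,1/2)$ has probability $v$, where $\theta\le nv\le1$. The expected number of these balls containing exactly two centers is

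$$n\binom n2v^2(1-v)^{n-2}\ge c_1n,\qquad c_1=\frac{\theta^2}{4e}.$$

Moving one center changes this number by at most two. By the bounded differences inequality, it is at least $c_1n/2$ except with probability $e^{-cn}$.

Condition on which centers lie in which balls, and on the positions of the centers outside all the balls. Let $W_i$ be the largest value of $\sum_l|\nu_l-\mu_i|^{-s}$ consistent with this information, where the sum is over centers outside the $i$th ball. By packing, each center contributes at most $C$ to $\sum_iW_i$. Therefore at least $c_1n/4$ of the balls with two centers have $W_i\le W:=4C/c_1$.

The positions inside the balls are conditionally independent and uniform. Each of these balls thus has the arrangement of Step 3 independently, with probability at least some $c_2>0$. By Fatou's lemma,

$$\limsup_{r\to0}\pi(r)\le e^{-cn}+(1-c_2)^{c_1n/4},$$

which proves Theorem 3. □
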